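\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bp}{\mathbf p}
\newcommand{\bff}{\mathbf f}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\ba}{\mathbf a}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bC}{\mathbf C}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\fG}{\mathfrak G}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{In-Context Learning on Task-Dependent Manifolds:\\ Minimax Rates and the Cost of Codimension}
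\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the geometry of the covariates affects the number of pretraining tasks needed for in-context classification. We use the model of \citet{liu2025}: each of $T$ tasks supplies $N$ labeled examples and a query, and the Bayes predictor is $\beta$-H\"older and satisfies a small value bound of order $\alpha\in[0,1]$. That work suggests that a manifold assumption would replace the ambient dimension in its rate by the intrinsic one. We show that the dependence is reversed when each task has its own $k$-dimensional manifold in $\mathbb R^p$. With $s=(1+\alpha)\beta$, the minimax Kullback--Leibler risk, truncated or not, is $T^{-s/(s+d_\alpha)}$ up to one logarithmic factor, where
\[
d_\alpha=p(N+1)-(Nk-s)_+ .
\]
Thus the manifold assumption gains nothing when $Nk\le s$, and beyond that point tasks of lower dimension are harder. We also find the exact exponent for flat manifolds, for polynomial graphs of any fixed degree, and for a shared manifold. One estimator attains all these rates without knowing the geometry or $\alpha$. The reversal persists when every task has a smooth density bounded above and below, and even when the learner is told the manifold of each task.
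\end{abstract}

\section{Introduction}

A pretrained transformer can solve a new prediction problem from a few labeled examples placed in its prompt \citep{brown2020,garg2022}. Statistical accounts of this in-context learning (ICL) involve two sample sizes, the context length $N$ and the number $T$ of pretraining tasks. In few-shot use $N$ is small, and the question is how quickly the model approaches the Bayes predictor as $T$ grows.

\citet{liu2025} treat this question as nonparametric estimation of conditional class probabilities. A task is a joint law of a covariate in $[0,1]^p$ and one of $K$ labels, and the covariate law may change from task to task. If the Bayes predictor is $\beta$-H\"older and satisfies a small value bound of order $\alpha$, their risk bound for transformers and multilayer perceptrons is, up to logarithms,
\begin{equation}\label{eq:source}
T^{-\frac{(1+\alpha)\beta}{(1+\alpha)\beta+d}},\qquad d=(p+K)(N+1).
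\end{equation}
Two questions about this bound remain.

First, the exponent is very small. \citet{liu2025} propose the manifold hypothesis as a remedy, so that the risk would scale with an intrinsic dimension. In ordinary regression there is a single manifold and this expectation is correct. In ICL one must also decide whether the tasks share their manifold. Image data, for example, appear to be better described by a union of manifolds than by one \citep{brown2023}.

Second, it is not known which exponent is optimal for prompts. The lower bound in \citet{liu2025} covers $\alpha=1$ and is the classical bound for regression on the full cube $[0,1]^d$. The case $0<\alpha<1$ is left as a conjecture. However, the examples in a prompt are conditionally independent given the task, so a lower bound for ICL has to be built from priors over tasks.

We answer both questions for tasks with bounded densities on $k$-dimensional manifolds. Let $q$ be the number of points, at most $N+1$, through which an admissible manifold can be made to pass freely. The minimax rate has the form \eqref{eq:source} with $d$ replaced by
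\begin{equation}\label{eq:dalpha}
d_\alpha=k+(p-k)q+\min\{Nk,(1+\alpha)\beta\}.
\end{equation}
The paper makes three contributions.
\begin{enumerate}
\item We prove the lower bound with dimension \eqref{eq:dalpha} for every $\beta>0$ and $\alpha\in[0,1]$. It holds for all estimators. For general smooth manifolds $q=N+1$, so each context example adds at least the \emph{codimension} $p-k$ to $d_\alpha$.

\item We prove a matching upper bound for the untruncated risk, with one logarithmic factor. If the set of possible prompts has box dimension $D$, regression theory leads to a rate with dimension $D$. We lower this to $D-(Nk-(1+\alpha)\beta)_+$ by recombining stored examples into synthetic prompts. The estimator does not use $k$, $D$ or $\alpha$.

\item We show that the term $(p-k)q$ remains when all task densities are smooth and bounded below and all class probabilities are bounded away from zero.
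\end{enumerate}

\section{Related Work}

\subsection{Nonparametric Analyses of ICL}
\citet{kim2024} and \citet{ching2026} show that sufficiently pretrained transformers attain minimax rates in the context length. For fixed context length, the closest work is \citet{liu2025}, whose truncated risk and small value bound come from \citet{bos2022}. \citet{liu2026} obtain upper bounds in both sample sizes when the task prior has finite Wasserstein dimension. We place no dimension condition on the prior. \citet{yang2015} study the related problem of estimating a smooth prior over a VC class from a few examples per task.

\subsection{Learning on Manifolds}
Regression rates adapt to the dimension of the support of the covariates \citep{bickel2007,nakada2020}, and \citet{havrilla2024} prove this for transformers. In ICL, \citet{shen2025} obtain rates in $N$ governed by the dimension of a single manifold, and \citet{seo2026} give minimax rates in $N$ for mixtures of manifolds. \citet{shi2026} exploit low-dimensional structure shared across tasks. In these results a smaller intrinsic dimension helps. They do not determine the minimax rate in $T$ when the manifold changes with the task.

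\subsection{Mixtures of Product Distributions}
A prompt has a multi-view distribution, that is, a mixture of products. Dimension-reduced rates for such densities are known under a bound on the number of components or on the error of low-rank approximation \citep{vandermeulen2021,vandermeulen2023,chhor2024}. Here the mixture is unrestricted in size, and its components may be rough and mutually singular. Only the conditional law of the last label is smooth.

Our upper bound adapts Maurey's random sampling argument \citep{pisier1981} and uses the progressive mixture rule \citep{yang1999,catoni2004}. Our lower bounds use Assouad's method \citep{tsybakov2009} and two devices familiar from secret sharing and limited independence: polynomial interpolation \citep{shamir1979}, and the fact that a product of fair signs is independent of any proper subset of them.

\section{Preliminaries}

\paragraph{Notation}
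We fix $N\ge1$, $K\ge2$, $\beta>0$ and $\alpha\in[0,1]$, and write
\[
n=N+1,\qquad s=(1+\alpha)\beta,\qquad [m]=\{1,\dots,m\}.
\]
For $h=2^{-j}$, a \emph{cell} is a member of the partition of $[0,1]^p$ into dyadic cubes of side $h$. A \emph{box} is a product $\bC=C_1\times\dots\times C_n$ of cells. Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on all fixed parameters of the model, among them $N$ and $K$. They do not depend on $T$, on $h$, on the truncation level, or on the prior within its class.

\subsection{In-Context Learning}
A task is a probability measure $P$ on $[0,1]^p\times[K]$. Given a prior $\pi$ over tasks, draw $P\sim\pi$ and then draw $(\bx_1,y_1),\dots,(\bx_n,y_n)$ independently from $P$. The prompt is $\bZ=(\bx_1,y_1,\dots,\bx_N,y_N,\bx_n)$, and $(\bZ,y_n)$ has law
\[
\mu_\pi=\int P^{\otimes n}\,d\pi(P).
\]
The pretraining data consist of $T$ independent draws from $\mu_\pi$.

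\subsection{The Multiclass Classification Model}
A predictor maps prompts to probability vectors on $[K]$. The Bayes predictor $\bp_0$ has coordinates $p^0_c(\bZ)=\PP(y_n=c\mid\bZ)$. For $B\in[2,\infty]$, the ICL risk of an estimator $\hat\bp$ is
\[
R_B(\bp_0,\hat\bp)=\E\sum_{c=1}^K p^0_c(\bZ)\Big(B\wedge\log\frac{p^0_c(\bZ)}{\hat p_c(\bZ)}\Big),
\]
where $\bZ$ is independent of the pretraining data. We write $R=R_\infty$. Since $B\wedge\log(1/t)\ge2(1-\sqrt t)$ for $t\ge0$,
\begin{equation}\label{eq:hell}
\E\sum_{c=1}^K\Big(\sqrt{p_c^0(\bZ)}-\sqrt{\hat p_c(\bZ)}\Big)^2\le R_B(\bp_0,\hat\bp)\le R(\bp_0,\hat\bp).
\end{equation}
We bound the left side from below and the right side from above.

\subsection{Task Classes: Shared, Polynomial and Smooth Manifolds}\label{sec:tasks}
Let $1\le k<p$ be an integer, let $L\ge2$, and let $\fG$ be a family of maps from $[0,1]^k$ to $[0,1]^{p-k}$. A task is a \emph{$\fG$-task} if its covariate has the form $\bx=(\bu,g(\bu))$, where $g\in\fG$ and $\bu$ has a Lebesgue density bounded by $L$. The law of the label given $\bx$ is arbitrary. We consider three kinds of families and attach an integer $q$ to each.
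\begin{itemize}
\item \emph{A shared manifold.} $\fG$ consists of one Lipschitz map, and $q=0$.
\item \emph{Polynomial manifolds.} $\fG=\fG_r$ consists of the polynomial maps of degree at most $r$, and $q=\min\{n,\binom{k+r}{k}\}$. The case $r=1$ gives flat manifolds.
\item \emph{Smooth manifolds.} $\fG=\fG_\infty$ consists of all $C^\infty$ maps, and $q=n$.
\end{itemize}
Remark~\ref{rem:robust} explains why the restriction to graphs is not essential.

\section{The Risk Bounds for In-Context Learning}

The conditions on the Bayes predictor are those of \citet{liu2025}.

\begin{definition}[Small Value Bound]
The predictor $\bp_0$ is $\alpha$-SVB if $\PP\{p^0_c(\bZ)\le t\}\le C_0t^\alpha$ for all $c\in[K]$ and $t\in(0,1]$.
\end{definition}

\begin{definition}[H\"older Smoothness]
Let $\ell=\lceil\beta\rceil-1$. The $\beta$-H\"older norm of a function is the sum of the supremum norms of its derivatives of order at most $\ell$ and the $(\beta-\ell)$-H\"older seminorms of its derivatives of order $\ell$. A predictor belongs to $\mathcal G(\beta,Q)$ if, for every choice of context labels, each coordinate has norm at most $Q$ as a function on $[0,1]^{pn}$.
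\end{definition}

\citet{liu2025} also regard the one-hot labels as continuous arguments. The two formulations agree up to a constant factor in $Q$: restrict in one direction, and use a smooth partition of unity in the label coordinates in the other.

Let $\Pi_\alpha$ be the set of priors whose Bayes predictor is $\alpha$-SVB and has a version in $\mathcal G(\beta,Q)$. Let $\Pi_\alpha(\fG)$ be the subset of priors concentrated on $\fG$-tasks. The upper bound uses the geometry only through the following condition.

\begin{assumption}\label{ass:geo}
There are real numbers $k\ge0$, $D\in[nk,np]$ and $L'\ge1$ such that, for every $h=2^{-j}$,
\begin{enumerate}
\item[(a)] $\pi$-almost every task gives mass at most $L'h^k$ to each cell;
\item[(b)] at most $L'h^{-D}$ boxes have positive mass under $\mu_\pi$.
\end{enumerate}
\end{assumption}

Every prior satisfies this with $k=0$ and $D=np$. For the families of Section~\ref{sec:tasks} it holds with the given $k$ and
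\begin{equation}\label{eq:D}
D=nk+(p-k)q.
\end{equation}
Indeed, (a) follows from the density bound, and (b) is automatic when $q=n$. When $q<n$, the tuple $(\bx_1,\dots,\bx_n)$ is a Lipschitz function of $(\bu_1,\dots,\bu_n)$ and of the $(p-k)q$ coefficients of $g$. These coefficients are bounded because $g$ is bounded, and (b) follows.

We start from a standard aggregation bound. Its short proof is recalled in Appendix~\ref{app:oracle}.

\begin{lemma}[Oracle Inequality]\label{lem:oracle}
Let $\mathcal F$ be a countable family of strictly positive predictors, with weights $\omega(\bff)>0$ of total mass at most one. There is a rule, the progressive mixture, that maps $m\ge0$ independent draws from any law of $(\bZ,y_n)$ to a strictly positive predictor $\hat\bp$ with
\[
R(\bp_0,\hat\bp)\le\inf_{\bff\in\mathcal F}\Big\{R(\bp_0,\bff)+\frac{\log(1/\omega(\bff))}{m+1}\Big\}.
\]
The rule uses the training prompts only through the values of the members of $\mathcal F$.
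\end{lemma}

Next we approximate $\bp_0$ box by box. Fix $j\ge1$ and $h=2^{-j}$. To \emph{round} a covariate means to replace it by the center of the dyadic cube of side $h^{\lceil\beta\rceil}$ that contains it. Rounding does not change its cell.

\begin{lemma}\label{lem:approx}
For each box $\bC$ there is a finite set $\mathcal H_\bC$ of strictly positive predictors on $\bC$, with $\log|\mathcal H_\bC|\lesssim j$, whose members depend only on the context labels and the rounded covariates. These sets have the following property. For every $\pi\in\Pi_\alpha$ there is a predictor $\bff^*$ that agrees on each box $\bC$ with a member of $\mathcal H_\bC$ and satisfies $R(\bp_0,\bff^*)\lesssim jh^s$.
\end{lemma}

The proof is in Appendix~\ref{app:approx}. We now describe predictors in two ways.

A \emph{table of size $S$} lists at most $S$ boxes, each with a member of its set $\mathcal H_\bC$. It predicts the uniform distribution on the other boxes. By Assumption~\ref{ass:geo}(b), $\bff^*$ agrees almost surely with a table of size $S\lesssim h^{-D}$.

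A \emph{sketch of size $S$} is a set of at most $S$ records $(\rho,i,\bx,y)$, where $\rho\in[S]$, $i\in[n]$, $\bx$ is a rounded covariate and $y\in[K]$. For given $\rho$ and $i$, it has at most one record in each cell. A sketch defines a predictor on a box $\bC=C_1\times\dots\times C_n$ as follows. Whenever an index $\rho$ has records $(\rho,i,\bx_i,y_i)$ with $\bx_i\in C_i$ for all $i\in[n]$, these records form one synthetic labeled prompt. Order the synthetic prompts by $\rho$, and apply the progressive mixture with uniform weights on $\mathcal H_\bC$.

Each record is used in many boxes. About $h^{-k}$ records from one task generate about $h^{-nk}$ synthetic prompts, a saving of $h^{-Nk}$. The next lemma shows that this reuse costs nothing in risk.

\begin{lemma}[Recombination]\label{lem:sketch}
Let $\pi\in\Pi_\alpha$ satisfy Assumption~\ref{ass:geo}. There is a sketch of size $S\lesssim h^{-(D-Nk+s)}$ whose predictor $\bff$ satisfies $R(\bp_0,\bff)\lesssim jh^s$.
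\end{lemma}

The proof, in Appendix~\ref{app:sketch}, draws the sketch at random from $\pi$. The learner cannot do this, and does not need to. It is enough that a good sketch exists, because the learner aggregates over all sketches.

\begin{theorem}\label{thm:upper}
There is an estimator $\hat\bp$, depending only on $p,N,K,\beta$ and $Q$, such that for every $\alpha\in[0,1]$, every $\pi\in\Pi_\alpha$ satisfying Assumption~\ref{ass:geo}, and every $T\ge2$,
\[
R(\bp_0,\hat\bp)\lesssim T^{-\frac{s}{s+d_\alpha}}\log T,\qquad d_\alpha=D-(Nk-s)_+ .
\]
For $\pi\in\Pi_\alpha(\fG)$, this holds with $d_\alpha$ given by \eqref{eq:dalpha}.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathcal F_{j,S}$ be the set of predictors given by tables or sketches of size $S$ at resolution $2^{-j}$. A table entry has at most $e^{Cj}$ possible values and a record has at most $Se^{Cj}$. Hence $\log|\mathcal F_{j,S}|\lesssim S(j+\log S)$.

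Give each member of $\mathcal F_{j,S}$ the weight $(4j^2S^2|\mathcal F_{j,S}|)^{-1}$. These weights sum to less than one over all $j,S\ge1$. Let $\hat\bp$ be the corresponding progressive mixture on the pretraining data.

Since $d_\alpha=\min\{D,D-Nk+s\}$, Lemmas~\ref{lem:approx} and~\ref{lem:sketch} provide, for each $j$, a member of $\mathcal F_{j,S}$ with $S\lesssim h^{-d_\alpha}$ and risk $O(jh^s)$. Lemma~\ref{lem:oracle} gives
\[
R(\bp_0,\hat\bp)\lesssim j\big(h^s+h^{-d_\alpha}/T\big).
\]
Take $j=\lceil(\log_2T)/(s+d_\alpha)\rceil$. The last assertion follows from \eqref{eq:D}.
\end{proof}

\begin{remark}\label{rem:source}
With $k=0$ and $D=np$, Theorem~\ref{thm:upper} needs no geometric assumption and already improves on \eqref{eq:source}. So \eqref{eq:source} is not minimax for prompts generated by tasks, for any $\alpha$. This first gain only reflects the fact that labels are discrete. We therefore measure the effect of geometry against the dimension $p(N+1)$.
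\end{remark}

\section{Lower Bounds}

The exponent in Theorem~\ref{thm:upper} cannot be improved for any of our manifold families.

\begin{theorem}\label{thm:lower}
Let $\fG$ be one of the families of Section~\ref{sec:tasks}, let $\alpha\in[0,1]$, and let $Q$ and $C_0$ be sufficiently large constants. For all $B\in[2,\infty]$ and $T\ge2$,
\[
\inf_{\hat\bp}\sup_{\pi\in\Pi_\alpha(\fG)}R_B(\bp_0,\hat\bp)\gtrsim T^{-\frac{s}{s+d_\alpha}},\qquad d_\alpha=k+(p-k)q+\min\{Nk,s\}.
\]
The bound remains true if every prompt, in pretraining and at test time, is accompanied by the map $g$ of its task.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Each term of $d_\alpha$ counts one index of a family of unknown signs. At resolution $h$ there are $h^{-(p-k)q}$ manifolds that a prompt can tell apart by interpolation. On each manifold we place $h^{-\min\{Nk,s\}}$ covariate patterns, which are identified by the context. Each pattern carries $h^{-k}$ signs, which are read at the query.

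The difficulty is to keep $\bp_0$ smooth. Interpolation is singular when prompt points approach each other, and repeated visits to one region reveal the roughness of a task. We avoid both problems by making the label law depend on a product of $n$ hidden signs, one for each of $n$ separated regions. The covariates carry no information about this product unless the prompt has exactly one point in each region, and for such prompts interpolation is smooth.

\begin{corollary}\label{cor:rates}
Under the conditions of Theorem~\ref{thm:lower}, the minimax risk over $\Pi_\alpha(\fG)$ is $T^{-s/(s+d_\alpha)}$ up to a factor $O(\log T)$, where
\[
d_\alpha=\begin{cases}
k+\min\{Nk,s\}&\text{for a shared manifold},\\
p+k(p-k)+s&\text{for flat manifolds, if }N\ge\max\{k,s\},\\
p(N+1)-(Nk-s)_+&\text{for smooth manifolds}.
\end{cases}
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower} with \eqref{eq:hell}, and substitute $q=0$, $q=k+1$ and $q=N+1$.
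\end{proof}

The first expression increases with $k$, as the manifold hypothesis predicts. The second is largest at half the ambient dimension. The third equals $p(N+1)$ for $k\le s/N$ and decreases strictly after that. Table~\ref{tab:dims} gives an example.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
&$k=1$&$k=5$&$k=9$\\
\hline
Shared manifold&3&7&11\\
Flat manifolds&21&37&20\\
Smooth manifolds&84&52&20\\
\hline
\end{tabular}
\caption{The exact dimension $d_\alpha$ for $p=10$, $N=8$ and $\alpha=\beta=1$. For binary labels, the dimension in \eqref{eq:source} is $108$.}\label{tab:dims}
\end{table}

\begin{remark}\label{rem:robust}
For smooth manifolds, the upper bound uses only Assumption~\ref{ass:geo}(a). It therefore covers bounded densities on any family of manifolds whose volume in a ball of radius $h$ is uniformly $O(h^k)$, in any orientation. The lower bound uses only graphs of polynomials of degree at most $N$ in an arbitrarily small fixed neighborhood of a constant map, with constants that depend on the neighborhood. Every task class between these two has the same exponent. In particular, a positive bound on curvature, however small, does not change it.
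\end{remark}

\section{In-Context Learning with Regular Tasks}

The priors behind Theorem~\ref{thm:lower} use densities that vanish in places and class probabilities close to zero. The codimension term requires neither feature.

Call a $\fG$-task \emph{regular} if the density of $\bu$ takes values in $[1/2,3/2]$ and has $\beta$-H\"older norm at most $Q$, the label is independent of the covariate, and every class has probability at least $1/(2K)$. Within such a task there is no regression function to learn. The covariates matter only as evidence about which task was drawn. Let $\Pi^{\rm reg}(\fG)$ be the set of priors in $\Pi_1(\fG)$ that are concentrated on regular tasks.

\begin{theorem}\label{thm:regular}
Under the conditions of Theorem~\ref{thm:lower},
\[
\inf_{\hat\bp}\sup_{\pi\in\Pi^{\rm reg}(\fG)}R_B(\bp_0,\hat\bp)\gtrsim T^{-\frac{2\beta}{2\beta+k+(p-k)q}},
\]
whether or not the maps $g$ are revealed.
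\end{theorem}

The proof is in Appendix~\ref{app:regular}. The dimension here is within $2\beta$ of the one in Theorem~\ref{thm:upper} for $\alpha=1$. For smooth manifolds it equals $p(N+1)-Nk$. Consequently, if $k<k'<p$ and $N(k'-k)>2\beta$, then regular tasks of dimension $k$ have a polynomially slower minimax rate than the whole class $\Pi_1(\fG_\infty)$ in dimension $k'$.

\section{Discussions}

Intrinsic dimension acts in opposite directions on the two sample sizes of ICL. A small manifold is easy to explore with a long context. But tasks on different small manifolds rarely produce similar prompts, so a prior can assign them unrelated behavior while keeping the Bayes predictor smooth. Pretraining must then learn each behavior separately. Tasks on large manifolds have to overlap, and the Bayes predictor averages over them. By \eqref{eq:dalpha}, among the families studied here the ambient dimension drops out of the rate only when the manifold is shared.

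Several questions remain open. Our estimator is not computationally efficient, and we do not show that empirical risk minimization over transformers achieves the gain $(Nk-s)_+$. The lower bounds do apply to every architecture. For regular tasks we determine the dimension only up to an additive $2\beta$. Finally, $N$ is fixed throughout and the constants can grow quickly with it, so a joint rate in $N$ and $T$ would need further work.

\appendix

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

Write the sample as $(\bZ^{(t)},y^{(t)})_{t\le m}$ and add an independent draw with index $m+1$. For $0\le t\le m$, let $\hat\bp^{\,t}$ be the average of the members of $\mathcal F$ with weights proportional to $\omega(\bff)\prod_{i\le t}f_{y^{(i)}}(\bZ^{(i)})$. Put $\hat\bp=(m+1)^{-1}\sum_{t=0}^m\hat\bp^{\,t}$. The normalizing constants telescope, so for every $\bff\in\mathcal F$,
\[
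\prod_{t=0}^m\hat p^{\,t}_{y^{(t+1)}}(\bZ^{(t+1)})\ge\omega(\bff)\prod_{t=1}^{m+1}f_{y^{(t)}}(\bZ^{(t)}).
\]
Taking logarithms and expectations gives $\sum_{t=0}^mR(\bp_0,\hat\bp^{\,t})\le(m+1)R(\bp_0,\bff)+\log(1/\omega(\bff))$. Convexity of $R$ in its second argument completes the proof. \qed

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

Put $\eps=h^\beta$. Rounding changes each $p_c^0$ by $O(h^{\lceil\beta\rceil(\beta\wedge1)})=O(\eps)$. Fix a box, a choice of context labels and a class $c$. Take the Taylor polynomial of $p^0_c$ of degree $\lceil\beta\rceil-1$ at the center of the box, round its coefficients to multiples of $\eps$, and evaluate it at the rounded covariates. The resulting function $t_c$ satisfies $|t_c-p_c^0|\le C_1\eps$ on the box, where $C_1$ depends only on $p,N,\beta$ and $Q$. Define
\[
\tilde f_c=(t_c)_++(C_1+1)\eps,\qquad f^*_c=\tilde f_c\Big/\sum_{c'=1}^K\tilde f_{c'} .
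\]
Let $\mathcal H_\bC$ consist of the predictors obtained in this way from all arrays of coefficients in $\eps\mathbb Z\cap[-Q-1,Q+1]$. The number of coefficients is fixed, so $\log|\mathcal H_\bC|\lesssim j$.

We have $p_c^0+\eps\le\tilde f_c\le p_c^0+(2C_1+1)\eps$, so the normalizing sum lies in $[1,1+C\eps]$. Hence $|f^*_c-p^0_c|\lesssim\eps$ and $f_c^*\gtrsim p_c^0+\eps$. As in \citet{bos2022}, we bound the KL divergence by the $\chi^2$ divergence:
\begin{align*}
R(\bp_0,\bff^*)&\lesssim\eps^2\sum_c\E\frac1{p_c^0(\bZ)+\eps}
=\eps^2\sum_c\int_0^\infty\frac{\PP\{p_c^0(\bZ)\le t\}}{(t+\eps)^2}\,dt\\
&\le K\eps^2\big\{C_0\eps^{\alpha-1}\log(1+1/\eps)+1\big\}\lesssim jh^s .
\end{align*}
In the second line we used $t^\alpha(t+\eps)^{-2}\le\eps^{\alpha-1}(t+\eps)^{-1}$ on $(0,1]$. \qed

\section{Proof of Lemma~\ref{lem:sketch}}\label{app:sketch}

Put $w=L'h^k$ and $M=\lceil h^{-(D-nk+s)}\rceil$. Draw tasks $P_1,\dots,P_M$ independently from $\pi$. Given these tasks, do the following independently for each $\rho\in[M]$, $i\in[n]$ and cell $C$. With probability $P_\rho(\bx\in C)/w$, draw $(\bx,y)$ from $P_\rho(\,\cdot\mid\bx\in C)$, round $\bx$, and create the record $(\rho,i,\bx,y)$. This probability is at most one by Assumption~\ref{ass:geo}(a). The expected number of records is
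\begin{equation}\label{eq:records}
Mn/w\lesssim h^{-(D-Nk+s)} .
\end{equation}
Let $\bff$ be the predictor of this random sketch. The members of $\mathcal H_\bC$ depend only on rounded covariates, so we may analyze $\bff$ using the points before rounding.

Fix a box $\bC$ with $\mu_\pi(\bC)>0$ and a measurable set $E$ of labeled prompts with covariates in $\bC$. Given $P_\rho$, the $n$ positions are sampled independently. The probability that index $\rho$ produces a synthetic prompt in $E$ is therefore
\[
\int\frac{P^{\otimes n}(E)}{w^n}\,d\pi(P)=\frac{\mu_\pi(E)}{w^n}.
\]
Different indices are independent. Hence the number $m_\bC$ of synthetic prompts in $\bC$ is binomial with parameters $M$ and $\mu_\pi(\bC)/w^n$. Given the successful indices, these prompts are independent with law exactly $\mu_\pi(\,\cdot\mid\bC)$. Since $\bC$ restricts only covariates, the Bayes predictor for this law is still $\bp_0$.

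For $X\sim\mathrm{Bin}(M,\lambda)$ one has $\E(X+1)^{-1}\le\{(M+1)\lambda\}^{-1}$. Apply Lemma~\ref{lem:oracle} within each box, with comparator $\bff^*$, and sum over the boxes of positive mass:
\begin{align*}
\E R(\bp_0,\bff)&\le R(\bp_0,\bff^*)+\sum_{\bC}\mu_\pi(\bC)\,\E\frac{\log|\mathcal H_\bC|}{m_\bC+1}\\
&\lesssim jh^s+j\,h^{-D}\frac{w^n}{M}\lesssim jh^s .
\end{align*}
Synthetic prompts in different boxes are dependent, but this step uses only linearity of expectation.

By Markov's inequality, with probability at least $1/3$ both the risk and the number of records are at most three times their means. Any such realization is a sketch of size $S=\max\{M,\lceil3Mn/w\rceil\}$, and \eqref{eq:records} gives the stated bound on $S$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the following elementary fact. If a smooth function $F$ on a cube satisfies
\begin{equation}\label{eq:scale}
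\|\partial^\nu F\|_\infty\le Ch^{\beta-|\nu|}\qquad\text{for all }|\nu|\le\lceil\beta\rceil,
\end{equation}
where $h\le1$, then its $\beta$-H\"older norm is bounded independently of $h$. Indeed, for $\ell=\lceil\beta\rceil-1$, an increment of an $\ell$-th derivative over distance $z$ is $O(h^{\beta-\ell}\min\{1,z/h\})=O(z^{\beta-\ell})$.

\medskip\noindent{\bf Step 1.} The manifolds.

Put $b=(p-k)q$ and suppose first that $q\ge1$. For $\fG_\infty$, set $r=N$. The real polynomials on $\mathbb R^k$ of degree at most $r$ form a space of dimension at least $q$, whose dual is spanned by evaluations at points of $(0,1)^k$. So there are distinct points $\mathbf o_1,\dots,\mathbf o_n\in(0,1)^k$ and polynomials $\ell_1,\dots,\ell_q$ in this space with $\ell_{i'}(\mathbf o_i)=\mathbb I(i=i')$ for $i,i'\le q$.

Choose disjoint open balls $O_i\subset(0,1)^k$ centered at the $\mathbf o_i$, of total volume at most $1/2$. Make them so small that the matrix $(\ell_{i'}(\bu_i))_{i,i'\le q}$ is within $1/2$ of the identity in operator norm whenever $\bu_i\in O_i$. For $\ba=(\ba_1,\dots,\ba_q)\in[0,1]^b$, with $\ba_i\in\mathbb R^{p-k}$, define
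\[
g_\ba(\bu)=\tfrac12\mathbf 1+\eta\sum_{i\le q}\ell_i(\bu)\,\ba_i ,
\]
where $\eta>0$ is fixed and small enough that every $g_\ba$ belongs to $\fG$.

If $\bx_i=(\bu_i,\bx_i')$ with $\bu_i\in O_i$ for all $i$, the linear equations $g_\ba(\bu_i)=\bx_i'$, $i\le q$, have a unique solution $\ba=A(\bx_1,\dots,\bx_n)\in\mathbb R^b$. The map $A$ is smooth on $\prod_i(O_i\times[0,1]^{p-k})$, and its derivatives of each order are bounded there.

If $q=0$, take any disjoint balls of total volume at most $1/2$, let $g_\ba$ be the shared map, and omit $\ba$ below.

Inside each $O_i$ choose two disjoint closed cubes $U_{i,+}$ and $U_{i,-}$, all $2n$ cubes having the same size. For $\bu$ in one of these cubes, let $\bxi(\bu)\in[0,1]^k$ be its affine local coordinate. Put $W=[0,1]^k\setminus\bigcup_iO_i$, so that $|W|\ge1/2$.

\medskip\noindent{\bf Step 2.} The priors.

Let $m$ be an integer, to be chosen in Step 6, and put
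\[
h=1/m,\quad\eps=h^\beta,\quad\delta=\eps^{1+\alpha}=h^s,\quad m_1=\big\lfloor\min\{m,\delta^{-1/(Nk)}\}\big\rfloor,\quad J=m_1^k .
\]
We assume $\eps\le1/(2K)$. Note that $\delta J^N\le1$ and $J^N\asymp h^{-\min\{Nk,s\}}$.

Fix nonzero smooth functions $\phi,\psi$ with compact support in $(0,1)^k$ and $\chi$ with compact support in $(0,1)^b$. Require $|\phi|\le1/2$, $\int\phi=0$ and $0\le\psi,\chi\le1$. By translating and rescaling the argument, place copies
\begin{itemize}
\item $\phi_j$, $j\in[m^k]$, in the subcubes of $[0,1]^k$ of side $1/m$;
\item $\psi_v$, $v\in[J]$, in the subcubes of $[0,1]^k$ of side $1/m_1$;
\item $\chi_l$, $l\in[m^b]$, in the subcubes of $[0,1]^b$ of side $1/m$.
\end{itemize}
All are extended by zero. If $b=0$, the only $\chi_l$ is the constant $1$. Let
\[
\Gamma=[m^b]\times[J]^N\times[m^k],\qquad|\Gamma|=h^{-b-k}J^N\asymp h^{-d_\alpha}.
\]

For $\theta\in\{\pm1\}^\Gamma$, the prior $\pi_\theta$ generates a task as follows. Draw $\ba\in[0,1]^b$, $\sigma\in\{\pm1\}^n$ and $I\in[J]^N$ independently and uniformly. Independently draw one of three \emph{kinds}, which determines functions $f_1,\dots,f_n$ on $[0,1]^k$ and a sign $\tau$:
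\begin{itemize}
\item \emph{Signal}, with probability $\delta J^N/2$. Here $\tau=\prod_i\sigma_i$ and
\[
f_i=\psi_{I_i}\quad(i\le N),\qquad f_n=1+\sum_{l,j}\theta_{l,I,j}\,\chi_l(\ba)\,\phi_j .
\]
\item \emph{Background}, with probability $\eps^\alpha/2$. Here $\tau=-\prod_i\sigma_i$ and every $f_i$ equals $1$.
\item \emph{Idle}, with the remaining probability. Here $\tau=\prod_i\sigma_i$ and every $f_i$ equals $0$.
\end{itemize}
The covariate is $(\bu,g_\ba(\bu))$. The density of $\bu$ equals $f_i(\bxi(\bu))$ on $U_{i,\sigma_i}$, equals the normalizing constant on $W$, and vanishes elsewhere. The cubes receive total mass at most $1/4$, so the constant lies in $(0,2]$. It depends only on the kind, because $\int\phi_j=0$ and all the $\psi_v$ have the same integral. In particular, every task is a $\fG$-task.

Define the probability vectors
\[
\bv_+=\Big(\frac1K,\dots,\frac1K\Big),\qquad\bv_-=\Big(\eps,\frac{1-\eps}{K-1},\dots,\frac{1-\eps}{K-1}\Big).
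\]
The label has law $\bv_\tau$ if $\bu\in O_n$, and law $\bv_+$ otherwise.

\medskip\noindent{\bf Step 3.} The Bayes predictor.

Given the covariates, the labels depend on the task only through $\tau$. We condition on both $\bZ$ and $\ba$. In each case the result is a function of $\bZ$ alone, so it equals $\bp_0(\bZ)$.

\emph{Case 1: $\bu_n\notin O_n$.} Then $\bp_0=\bv_+$.

\emph{Case 2: $\bu_n\in O_n$, and some $O_i$ contains none of $\bu_1,\dots,\bu_n$.} Changing $\sigma_i$ reverses $\tau$ and leaves the density at all the observed points unchanged. So $\tau$ is uniform given $\ba$ and the covariates, and
\[
\bp_0=\frac{\Lambda_+\bv_++\Lambda_-\bv_-}{\Lambda_++\Lambda_-},\qquad\Lambda_\pm=\prod_{t\le N:\ \bu_t\in O_n}v_{\pm,y_t}.
\]
Since $K^{-N}\le\Lambda_+\le1$ and $\Lambda_-\le1$, every coordinate is at least $c_0:=K^{-n}/2$.

\emph{Case 3: $\bu_n\in O_n$, and every $O_i$ contains exactly one point.} Reorder the context so that $\bu_i\in U_{i,e_i}$, and put $\bxi_i=\bxi(\bu_i)$. Then $\sigma=(e_1,\dots,e_n)$ and $\ba=A(\bx_1,\dots,\bx_n)$. The task is not idle, and the context labels are uniform under every task. Write $\Psi_I=\prod_{i\le N}\psi_{I_i}(\bxi_i)$ and
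\[
G_\theta=\sum_{I\in[J]^N}\Psi_I\Big\{1+\sum_{l,j}\theta_{l,I,j}\,\chi_l(\ba)\,\phi_j(\bxi_n)\Big\}\in[0,3/2].
\]
The posterior odds of signal against background are $(\delta J^N\cdot J^{-N}G_\theta)/\eps^\alpha=\eps G_\theta$. With $e=\prod_ie_i$, we obtain
\begin{equation}\label{eq:case3}
\bp_0=\zeta\,\bv_e+(1-\zeta)\,\bv_{-e},\qquad\zeta=\frac{\eps G_\theta}{1+\eps G_\theta}.
\end{equation}

\medskip\noindent{\bf Step 4.} Membership in $\Pi_\alpha(\fG)$.

The sets $W$ and $U_{i,\pm}$ are compact and disjoint. Fix a smooth partition of unity on $[0,1]^k$ with one function for each set, equal to one on that set, and such that the function for $U_{i,\pm}$ has compact support in $O_i$.

For each assignment of the $n$ points to these sets, Step 3 gives a formula with values in the simplex. Multiply it by the corresponding product of partition functions, and sum over the assignments. In Case 3 the formula is defined on the support of that product, with $\ba=A(\bx_1,\dots,\bx_n)$ and $\bxi$ extended affinely. The sum is a version of $\bp_0$ defined on all prompts.

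In Cases 1 and 2 the formulas are bounded constants once the labels and the assignment are fixed. In Case 3, the derivatives of $G_\theta$ of order $|\nu|$ are $O(h^{-|\nu|})$. This holds because the bumps in each family have disjoint supports, $m_1\le m$, and $A$ has bounded derivatives. So $\zeta$, multiplied by the partition functions, satisfies \eqref{eq:scale}. Hence $\bp_0\in\mathcal G(\beta,Q)$ for a constant $Q$ independent of $h$ and $\theta$.

In Cases 1 and 2 all class probabilities are at least $c_0$. In Case 3 they are at least $\eps$. Case 3 has probability $O(\eps^\alpha)$, since the density of $(\ba,\bu_1,\dots,\bu_n)$ there is at most $(\eps^\alpha+\delta G_\theta)/2$. Thus, for $t<c_0$, the probability $\PP\{p_c^0\le t\}$ vanishes if $t<\eps$ and is $O(\eps^\alpha)=O(t^\alpha)$ otherwise. For $t\ge c_0$ it is at most $(t/c_0)^\alpha$. This proves the small value bound with a constant $C_0$.

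\medskip\noindent{\bf Step 5.} Information about one sign.

Let $\theta$ and $\theta'$ differ only at $\gamma=(l,I,j)$. Reveal the kind, $\ba$ and $\sigma$ together with each labeled prompt, but keep the index in $[J]^N$ hidden. This can only increase the KL divergence. Given the revealed variables and the covariates, the law of the labels does not depend on $\theta$. The covariate laws differ only if the kind is signal and $\ba$ lies in the $l$-th subcube. This event has probability $\delta J^Nh^b/2$.

Condition on such an outcome. For $I'\in[J]^N$, let $F^\theta_{I'}$ be the product density of $(\bu_1,\dots,\bu_n)$ under the task with index $I'$. Let $F^\circ_{I'}$ be the same density with $f_n$ replaced by $1$. The observed density is $\bar F^\theta=J^{-N}\sum_{I'}F_{I'}^\theta$, and
\[
2^{-n}F^\circ_{I'}\le F^\theta_{I'}\le(3/2)^nF^\circ_{I'} .
\]
Let $E$ be the event that some point falls in the $j$-th subcube of $U_{n,\sigma_n}$. Only the term $I'=I$ changes with $\theta_\gamma$, and it changes only on $E$. Hence
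\[
|\bar F^\theta-\bar F^{\theta'}|\le(3/2)^nJ^{-N}F_I^\circ\,\mathbb I_E .
\]

For $V\subset[N]$, let $E_V$ be the part of $E$ on which $V$ is exactly the set of $i\le N$ such that $O_i$ contains a point. On $E_V$ we have $F^\circ_{I'}=F^\circ_I$ for the $J^{N-|V|}$ indices $I'$ that agree with $I$ on $V$. So $\bar F^{\theta'}\ge2^{-n}J^{-|V|}F^\circ_I$ there.

Under $F_I^\circ$, a given point falls in $O_i$, $i\le N$, with probability at most $1/J$. It falls in the $j$-th subcube of $U_{n,\sigma_n}$ with probability at most $h^k$. The event $E_V$ requires $|V|+1$ different points to make these visits, so $\int_{E_V}F_I^\circ\le n^nJ^{-|V|}h^k$. It follows that
\[
\KL(\bar F^\theta\|\bar F^{\theta'})\le\int\frac{(\bar F^\theta-\bar F^{\theta'})^2}{\bar F^{\theta'}}\lesssim J^{-2N}\sum_{V\subset[N]}J^{|V|}\int_{E_V}F^\circ_I\lesssim J^{-2N}h^k .
\]
The KL divergence of one augmented observation is therefore at most
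\begin{equation}\label{eq:info}
C\,\delta J^Nh^b\cdot J^{-2N}h^k=C\delta/|\Gamma| .
\end{equation}

\medskip\noindent{\bf Step 6.} Separation and conclusion.

Let $\lambda$ be the part of the prompt law contributed by background tasks on the event that $\bu_i\in U_{i,+}$ for every $i\in[n]$. This measure does not depend on $\theta$. Under it, $(\ba,\bxi_1,\dots,\bxi_n)$ has a constant density of order $\eps^\alpha$, and the context labels are uniform. On this event, \eqref{eq:case3} gives
\[
p_1^0=\eps+\zeta(1/K-\eps)\le2\eps .
\]
For $\gamma=(l,I,j)$, let $\mathcal B_\gamma$ be the set on which $\ba$, $(\bxi_1,\dots,\bxi_N)$ and $\bxi_n$ lie in the subcubes indexed by $l$, $I$ and $j$. These sets are disjoint up to null sets. On $\mathcal B_\gamma$, the function $p_1^0$ depends on $\theta$ only through $\theta_\gamma$. Call its two versions $p_\gamma^+$ and $p_\gamma^-$. Then $|p_\gamma^+-p^-_\gamma|\gtrsim\eps\,\Psi_I\chi_l|\phi_j|$, and so
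\begin{equation}\label{eq:sep}
\Delta_\gamma:=\int_{\mathcal B_\gamma}\Big(\sqrt{p_\gamma^+}-\sqrt{p_\gamma^-}\Big)^2d\lambda\ge\int_{\mathcal B_\gamma}\frac{(p^+_\gamma-p_\gamma^-)^2}{8\eps}\,d\lambda\gtrsim\frac{\eps^{1+\alpha}}{|\Gamma|}=\frac\delta{|\Gamma|}.
\end{equation}

Choose $m=\lceil(C_2T)^{1/(s+d_\alpha)}\rceil$ with $C_2$ large. Then $\eps\le1/(2K)$. By \eqref{eq:info} and Pinsker's inequality, the laws of the pretraining data under neighboring $\theta$ are at total variation distance at most $1/2$.

For any estimator, put $\mathcal L_\gamma^\pm=\int_{\mathcal B_\gamma}\big(\sqrt{\hat p_1}-\sqrt{p_\gamma^\pm}\big)^2d\lambda$. Always $\mathcal L_\gamma^++\mathcal L_\gamma^-\ge\Delta_\gamma/2$. Hence, for neighbors with $\theta_\gamma=+1$ and $\theta'_\gamma=-1$,
\[
\E_\theta\mathcal L^+_\gamma+\E_{\theta'}\mathcal L_\gamma^-\ge\Delta_\gamma/4 .
\]
Average over $\theta$, and use \eqref{eq:hell} and \eqref{eq:sep}:
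\[
\max_\theta R_B(\bp_0,\hat\bp)\ge\frac18\sum_{\gamma\in\Gamma}\Delta_\gamma\gtrsim\delta\asymp T^{-\frac s{s+d_\alpha}} .
\]
Step 5 revealed $\ba$ for every pretraining prompt. At test time, revealing $\ba$ does not change the Bayes predictor, by Step 3, and $\ba$ is a function of the prompt $\lambda$-almost everywhere. So the bound also holds when the maps $g_\ba$ are revealed. \qed

\section{Proof of Theorem~\ref{thm:regular}}\label{app:regular}

Keep the maps $g_\ba$ and $A$, the scales $h=1/m$ and $\eps=h^\beta$, and the bumps of Appendix~\ref{app:lower}. For $i\le N$, let $\varphi_i(\bu)=\phi(\bxi(\bu))$ on $U_{i,+}$. For $\theta\in\{\pm1\}^{[m^b]\times[m^k]}$, let
\[
\varphi_n(\bu)=\eps\sum_{l,j}\theta_{l,j}\,\chi_l(\ba)\,\phi_j(\bxi(\bu))\qquad\text{on }U_{n,+}.
\]
Extend these functions by zero. Draw $\ba$ and $\sigma$ independently and uniformly, and put $\tau=\prod_i\sigma_i$. The task has covariate $(\bu,g_\ba(\bu))$, where $\bu$ has density $f=1+\sum_{i\le n}\sigma_i\varphi_i$. Its label is independent of $\bu$, with law
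\[
\bv_\tau=K^{-1}(1+\tau/2,\ 1-\tau/2,\ 1,\dots,1).
\]
By \eqref{eq:scale}, every such task is regular when $Q$ is large enough.

\emph{The Bayes predictor.} Expand $\tau\prod_{t\le n}f(\bu_t)$ and average over $\sigma$. A term survives only if the product of densities contributes each $\sigma_i$ exactly once. Thus
\[
\Xi:=\E_\sigma\Big[\tau\prod_{t\le n}f(\bu_t)\Big]=\sum_{\varpi}\prod_{i\le n}\varphi_i(\bu_{\varpi(i)}),
\]
where $\varpi$ ranges over the permutations of $[n]$. If $\Xi\ne0$, each $U_{i,+}$ contains exactly one point, and then $\E_\sigma\prod_tf(\bu_t)=1$. So $\Xi$ is the conditional mean of $\tau$ given $\ba$ and the covariates.

Wherever the term indexed by $\varpi$ is nonzero, $\ba=A(\bx_{\varpi(1)},\dots,\bx_{\varpi(n)})$. After this substitution, $\Xi$ is a smooth function of the covariates alone. It satisfies \eqref{eq:scale} and $|\Xi|\le1/2$. With $\Lambda_\tau=\prod_{t\le N}v_{\tau,y_t}$,
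\[
\bp_0=\frac{(1+\Xi)\Lambda_+\bv_++(1-\Xi)\Lambda_-\bv_-}{(1+\Xi)\Lambda_++(1-\Xi)\Lambda_-}.
\]
For given context labels, this is a fixed smooth function of $\Xi\in[-1/2,1/2]$, and the derivative of its first coordinate is bounded below by a positive constant. Hence $\bp_0\in\mathcal G(\beta,Q)$ for large $Q$. All its coordinates are at least $1/(2K)$, so it is $1$-SVB with $C_0=2K$.

\emph{Information.} Reveal $\ba$ and $\sigma$. Changing $\theta_{l,j}$ changes the density only when $\ba$ lies in a set of volume $h^b$. It then changes the density by at most $\eps$, on a set of volume at most $h^k$. Since $f\ge1/2$, the KL divergence of one observation is $O(\eps^2h^{b+k})$.

\emph{Separation.} The density of $(\ba,\bu_1,\dots,\bu_n,y_1,\dots,y_N)$ is bounded below by a constant independent of $\theta$. Let $\lambda$ have this constant density on the event that $\bu_i\in U_{i,+}$ for all $i$. Let $\mathcal B_{l,j}$ be the part of this event on which $\ba$ and $\bxi(\bu_n)$ lie in the subcubes $l$ and $j$. There $p_1^0$ depends only on $\theta_{l,j}$, and the derivative bound shows that the quantity $\Delta_{l,j}$, defined as in \eqref{eq:sep}, is at least a constant times $\eps^2h^{b+k}$.

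Take $m=\lceil(C_2T)^{1/(2\beta+b+k)}\rceil$ with $C_2$ large. The argument of Step 6, applied to the $h^{-b-k}$ signs, gives a risk of at least a constant times $\eps^2\asymp T^{-2\beta/(2\beta+b+k)}$. As before, revealing $\ba$ does not affect the argument. \qed

\end{document}
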